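\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}
\def\bI{\mathbf{I}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}
\def\bR{\mathbf{R}}\def\bT{\mathbf{T}}\def\bU{\mathbf{U}}
\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}\def\bZ{\mathbf{Z}}
\def\be{\mathbf{e}}\def\br{\mathbf{r}}\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}\def\bxi{\bm{\xi}}\def\bzero{\mathbf{0}}
\def\mix{\boldsymbol{\mathcal{A}}}
\def\cC{\mathcal{C}}\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\Diag}{Diag}
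\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Identifying Directed Graph Topologies from Correlated Inputs with Partially Known Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed networks must often be inferred from nodal signals whose driving inputs cannot be measured. For linear structural equation models (SEMs), tensor decompositions recover the topology from a few windows of output correlations, provided that all inputs are mutually uncorrelated and enough is known about their variances. This paper removes the first requirement and determines how much of the second is needed. Input correlation matrices may have any zero pattern, and any set of their remaining entries may be known. A single matching parameter $\mu$ of these two sets is shown to govern identifiability for generic inputs. With fewer than $\mu$ windows, a continuum of networks fits the data. With $2\lceil\mu\rceil+1$ windows (one more if nonzero cross-correlations are among the known entries), the factorization is globally unique up to scaling and permutation. This holds even for an unknown zero pattern, if the sparsest factorization is selected. The upper bound is attained by an infinite family, and the networks left by the permutation ambiguity are listed exactly. In particular, if only a random fraction $p$ of the input pairs are known to be uncorrelated, $2\lfloor 1/p\rfloor+3$ windows identify every large network with no variance information, while $2/p$ are necessary. For uncorrelated inputs, a necessary and sufficient condition is given for every pattern of missing variances, without genericity.
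\end{abstract}

\section{Introduction}

Gene regulation, brain activity, and financial markets all involve directed interactions that are seen only through signals at the nodes. Linear structural equation models (SEMs) describe such systems, feedback included, by expressing each nodal signal through the others and an exogenous input. The inputs are what makes edge directions recoverable, but they are seldom measured.

Shen, Baingana, and Giannakis~\cite{shen} showed that input statistics can take the place of input samples. They stack the output correlation matrices of $M$ time windows into a tensor, which has a parallel factor (PARAFAC) decomposition when the inputs are mutually uncorrelated. Their main result~\cite[Thm.~2]{shen} is that the network is then identifiable if all input variances are known and no two variance profiles are proportional. A companion result~\cite[Thm.~3]{shen} addresses missing variances.

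For $N$ nodes, this asks that all $N(N-1)/2$ input cross-correlations vanish in every window. One investor who trades two stocks together is enough to violate the assumption. The PARAFAC structure is then lost, and with it the uniqueness guarantee of Kruskal~\cite{kruskal}.

This paper proves identifiability for arbitrary correlation patterns. Theorem~\ref{thm:main} characterizes the patterns of zero and known entries for which finitely many windows make the factorization generically unique. It also determines the required number of windows within a factor of two plus a constant. Theorem~\ref{thm:top} converts this into an exact criterion for the topology. For random patterns the number of windows is determined to within three, and stays bounded as $N$ grows. For instance, $23$ windows suffice when $90\%$ of the input pairs have unknown correlations that change from window to window. Theorem~\ref{thm:mask} gives a necessary and sufficient condition in the original setting of~\cite{shen}. The main technical device is a polynomial family of input correlation matrices, along which the equations that couple different nodes separate by a divisibility argument.

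Most related work keeps the changing part of the input correlation matrix diagonal. This is so for identification through heteroskedasticity~\cite{rigobon}, where nonproportional variance profiles are known to be necessary and sufficient for uniqueness of the factors; see~\cite{milunovich} for a recent account. It is also so for joint diagonalization methods~\cite{shen2020,backshift}, of which~\cite{backshift} allows additional correlated noise with a fixed covariance. Correlated inputs are allowed in~\cite{shafipour}, which requires their covariance matrices to be fully known, and in~\cite{xu}, where the covariances are diagonal rescalings of one matrix. For nonlinear mixtures and conditional independence graphs, \cite{zhang} uses a sparsest-graph principle together with a number of environments that grows with the numbers of nodes and edges.

Several ideas used here have earlier sources. Assigning covariance restrictions to individual equations gives a classical necessary condition for a single covariance matrix~\cite{ht,hnt}, and our parameter $\mu$ is in that spirit. The linear maps preserving an \emph{entire} space of symmetric matrices with prescribed zeros were found in~\cite{dkz}, from which we borrow a conjugation argument. The question here is how \emph{few} matrices of that space suffice. The passage from local to global uniqueness adapts the tangent space argument of Connelly~\cite{connelly}. Finally, the link between row permutations and directed cycles is due to~\cite{lacerda}, and feedback vertex sets appear in~\cite{sharifian} in the design of interventions.

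Section~\ref{sec:pre} states the problem, and Section~\ref{sec:tensor} recasts it as a structured factorization. Section~\ref{sec:id} contains the identifiability theorems. Section~\ref{sec:ex} examines their tightness and consequences, and Section~\ref{sec:conc} concludes.

\textit{Notation}. Matrices and column vectors are set in bold upper and lower case, and $\be_i$ is the $i$th unit vector. A \emph{pair} $\{i,j\}$ is unordered and may be \emph{diagonal}, meaning $i=j$. For a symmetric $\bT$ and a set of pairs $\cH$, the vector $[\bT]_\cH$ lists the entries indexed by $\cH$. A matrix is \emph{monomial} with permutation $\sigma$ if its $i$th row is $\lambda_i\be_{\sigma(i)}^\top$ with $\lambda_i\ne0$, for every $i$.

\section{Preliminaries and Problem Statement}\label{sec:pre}

Let $\cG$ be a directed graph on $\cV=\{1,\dots,N\}$, $N\ge2$. Its adjacency matrix $\bA$ has zero diagonal, and $a_{ij}\neq0$ indicates the edge $j\to i$. Cycles are allowed. Outputs $\by_t$ and inputs $\bx_t$ obey
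\begin{equation}\label{eq:sem}
\by_t=\bA\by_t+\bB\bx_t
\end{equation}
where both $\bA$ and $\bB$ are unknown.

A \emph{pattern} $\cC$ is a set of pairs that includes all diagonal pairs. It lists the input correlations that may be nonzero. Let $\cL_\cC$ be the space of symmetric matrices vanishing outside $\cC$, so that $\dim\cL_\cC=|\cC|$. A subset $\cF\subseteq\cC$, possibly empty, lists the entries whose values are disclosed. The entries that are either zero or disclosed form the set
\[
\cH:=\cF\cup\{\{i,j\}:\{i,j\}\notin\cC\}
\]
and we write $\cH(i):=\{j:\{i,j\}\in\cH\}$. In~\cite[Thm.~2]{shen}, both $\cC$ and $\cF$ consist of exactly the diagonal pairs.

\noindent\textbf{Problem statement:} Determine $\bA$ from the output correlation matrices of $M$ windows and the disclosed input statistics. The pattern $\cC$ may be known or unknown.

\section{A Structured Tensor Factorization}\label{sec:tensor}

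We work under four assumptions.

\noindent\textbf{(as0)} In window $m=1,\dots,M$, the inputs have a fixed correlation matrix $\bR_m$, and $\sum_m\bR_m$ is nonsingular.

\noindent\textbf{(as1)} For every $m$, $\bR_m\in\cL_\cC$ and $[\bR_m]_\cF$ is known.

\noindent\textbf{(as2)} $\det(\bI-\bA)\ne0$.

\noindent\textbf{(as3)} $\bB$ is diagonal and nonsingular.

Put $\bW:=\bB^{-1}(\bI-\bA)$ and $\mix:=\bW^{-1}$. The output correlation matrices are $\bR^y_m=\mix\bR_m\mix^\top$. They are the frontal slices of the tensor
\begin{equation}\label{eq:tensor}
\underline{\bR}^y=\sum_{(i,j):\,\{i,j\}\in\cC}\bm{\alpha}_i\circ\bm{\alpha}_j\circ\br_{ij}
\end{equation}
where $\bm{\alpha}_i$ is column $i$ of $\mix$, and $\br_{ij}\in\mathbb{R}^M$ has entries $[\bR_m]_{ij}$. For uncorrelated inputs, \eqref{eq:tensor} is the PARAFAC model of~\cite{shen}.

Any competing invertible factor can be written as $\mix\bQ^{-1}$, and its input correlation matrices must then be $\bQ\bR_m\bQ^\top$. Call an invertible $\bQ$ \emph{feasible for the pattern} $\cC'\supseteq\cF$ if
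\begin{equation}\label{eq:feas}
\bQ\bR_m\bQ^\top\in\cL_{\cC'},\quad
[\bQ\bR_m\bQ^\top]_\cF=[\bR_m]_\cF,\quad\forall m.
\end{equation}
When $\cC$ is known, only $\cC'=\cC$ competes. When it is unknown, we retain the factorizations with the smallest $|\cC'|$, so only patterns with $|\cC'|\le|\cC|$ compete. Note that \eqref{eq:feas} does not involve the network.

\begin{proposition}\label{prop:sem}
The factor $\mix\bQ^{-1}$ comes from an SEM satisfying (as2) and (as3) if and only if $\bQ\bW$ has no zero on its diagonal. Two such matrices $\bQ$ give the same adjacency matrix if and only if they differ by a scaling of rows. A monomial $\bQ$ gives an SEM if and only if $i\to\sigma(i)$ is an edge of $\cG$ whenever $\sigma(i)\ne i$.
\end{proposition}

\pf We need $\bQ\bW=(\bB')^{-1}(\bI-\bA')$ with $\bA'$ zero on the diagonal. This is possible exactly when the diagonal of $\bQ\bW$ has no zero. In that case $\bI-\bA'$ results from dividing each row by its diagonal entry, as in~\cite[Prop.~1]{shen}. This gives the first claim and, since $\bW$ is invertible, the second. For the third, $[\bQ\bW]_{ii}=\lambda_i[\bW]_{\sigma(i),i}$.\epf

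\section{Identifiability with Correlated Inputs}\label{sec:id}

Two definitions are needed to state the results.

\noindent\textbf{Definition 1.} A property holds for \emph{generic} inputs if it holds for all $(\bR_1,\dots,\bR_M)\in\cL_\cC^M$ outside the zero set of a nonzero polynomial. Let $M^\star$ be the least $M$ such that, for almost every positive definite tuple in $\cL_\cC^M$, every $\bQ$ feasible for $\cC$ is monomial. Put $M^\star=\infty$ if there is no such $M$.

\noindent\textbf{Definition 2.} For a node $i$ and a set $\cS\subseteq\cV\setminus\{i\}$, let
\[
\Gamma_i(\cS):=\{j\in\cH(i):\{j,k\}\in\cC\text{ for some }k\in\cS\}.
\]
The \emph{load} of $(\cC,\cF)$ is
\begin{equation}\label{eq:mu}
\mu:=\max_{i\in\cV}\ \max_{\emptyset\ne\cS\subseteq\cV\setminus\{i\}}\frac{|\cS|}{|\Gamma_i(\cS)|}\in(0,\infty].
\end{equation}

The set $\Gamma_i(\cS)$ indexes the constrained entries in row $i$ of $\bR_m$ that respond, to first order, when inputs in $\cS$ are mixed into input $i$. The load is finite exactly when for all $i\neq k$ there is a $j$ with $\{i,j\}\in\cH$ and $\{j,k\}\in\cC$.

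Let $h$ be a positive integer. By Hall's marriage theorem, applied with $h$ copies of each $j$, we have $\mu\le h$ if and only if every $i$ admits a map $f:\cV\setminus\{i\}\to\cH(i)$ with
\begin{equation}\label{eq:hall}
\{k,f(k)\}\in\cC\ \ \forall k,\qquad |f^{-1}(j)|\le h\ \ \forall j.
\end{equation}
Thus $\lceil\mu\rceil$ can be computed in polynomial time by bipartite matching.

\subsection{Number of windows for a unique factorization}

Let $\delta:=1$ if $\cF$ contains an off-diagonal pair, and $\delta:=0$ otherwise.

\begin{theorem}\label{thm:main}
Under (as0)--(as3), the following hold for generic inputs, simultaneously for all $\bA$ and $\bB$.

(a) If $M<\mu$ or $M|\cH|<N(N-1)$, then a continuum of adjacency matrices fits the data, even when $\cC$ is known.

(b) If $M\ge2\lceil\mu\rceil+1+\delta$, then every $\bQ$ that is feasible for a pattern $\cC'$ with $|\cC'|\le|\cC|$ is monomial. Its permutation maps $\cC'$ onto $\cC$, and each pair in $\cF$ to itself.

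In particular, $M^\star$ is finite if and only if $\mu$ is, and
\begin{equation}\label{eq:bounds}
\max\Big\{\mu,\frac{N(N-1)}{|\cH|}\Big\}\le M^\star\le2\lceil\mu\rceil+1+\delta.
\end{equation}
\end{theorem}

\pf Write $R:=(\bR_1,\dots,\bR_M)$. The data are the value at $(\mix,R)$ of the map
\[
\Phi_\cC(\bZ,R):=\big(\bZ\bR_m\bZ^\top,\ [\bR_m]_\cF\big)_{m=1}^M
\]
defined for invertible $\bZ$ and $R\in\cL_\cC^M$. Its derivative in the direction $(\bZ\bX,\bT_1,\dots,\bT_M)$, with $\bT_m\in\cL_\cC$, is
\begin{equation}\label{eq:diff}
\big(\bZ(\bX\bR_m+\bR_m\bX^\top+\bT_m)\bZ^\top,\ [\bT_m]_\cF\big)_{m=1}^M.
\end{equation}
Setting \eqref{eq:diff} to zero determines each $\bT_m$ from $\bX$. The kernel of the derivative is therefore isomorphic to the kernel of the linear map
\begin{equation}\label{eq:J}
J_R(\bX):=\big([\bX\bR_m+\bR_m\bX^\top]_\cH\big)_{m=1}^M.
\end{equation}
For every pattern containing $\cF$ and every $R$, this kernel contains the space
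\[
\cD:=\{\bX\text{ diagonal}: x_{ii}+x_{jj}=0\ \ \forall\{i,j\}\in\cF\}.
\]

\emph{Part (a).} We first find a nondiagonal $\bX\in\ker J_R$. If $M|\cH|<N(N-1)$, there are fewer equations than off-diagonal entries, so one exists. If $M<\mu$, take $i$ and $\cS$ with $M|\Gamma_i(\cS)|<|\cS|$, and let $\bX=\be_i\bv^\top$ with $\bv$ supported on $\cS$. Then $J_R(\bX)=\bzero$ reads $\bv^\top\bR_m\be_j=0$ for all $m$ and $j\in\cH(i)$. These equations are trivial unless $j\in\Gamma_i(\cS)$, so they have a solution $\bv\neq\bzero$.

For generic $R$ the rank of $J_R$ is maximal, and hence $\Phi_\cC$ has constant rank near $(\mix,R)$. By the constant rank theorem, the fiber through this point contains a smooth curve $(\mix(s),R(s))$ with $\mix(0)=\mix$ and $\dot{\mix}(0)=\mix\bX$. For small $s$, Proposition~\ref{prop:sem} gives $\mix(s)=(\bI-\bA(s))^{-1}\bB(s)$ with smooth $\bA(s)$ and $\bB(s)$. If $\dot\bA(0)$ were zero, then $\bX=\bB^{-1}\dot\bB(0)$ would be diagonal. So $\bA(s)$ is not constant. Moreover, for small $s\neq0$ the feasible matrix $\mix(s)^{-1}\mix$ is close to $\bI$ and nondiagonal, hence not monomial.

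\emph{Part (b).} Call a tuple $R\in\cL_\cC^M$, positive definite or not, a \emph{witness} if it has the following two properties.

\noindent\textbf{(w1)} $\ker J_R=\cD$.

\noindent\textbf{(w2)} If $\bu\in\mathbb{R}^\cH$ and $\be_m\otimes\bu\in\operatorname{range}J_R$ for every $m$, then $\bu=\bzero$.

Here $\be_m\otimes\bu$ equals $\bu$ in window $m$ and zero in the other windows. Property (w1) expresses local uniqueness. The next lemma shows that (w2) makes it global.

\begin{lemma}\label{lem:global}
If a witness with $M$ windows exists, then the conclusion of part (b) holds for generic inputs with $M$ windows.
\end{lemma}

\pf See Appendix~\ref{app:global}.

It remains to construct one witness.

\begin{lemma}\label{lem:witness}
Let $h:=\lceil\mu\rceil<\infty$ and $\bD:=\Diag(1,\dots,N)$, and let $z_1,\dots,z_{2h+1}$ be distinct reals. For a suitable $\bP\in\cL_\cC$, the $2h+1$ matrices
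\begin{equation}\label{eq:witness}
\bR_m=(\bD-z_m\bI)^h\,\bP\,(\bD-z_m\bI)^h
\end{equation}
satisfy (w1). If $\delta=0$, they also satisfy (w2).
\end{lemma}

\pf See Appendix~\ref{app:witness}.

Both properties persist when windows are appended. Furthermore, if the first $M-1$ windows satisfy (w1), then all $M$ together satisfy (w2). Indeed, $J_R(\bX)=\be_M\otimes\bu$ forces $\bX\in\cD$, and so $\bu=\bzero$. A witness therefore exists for every $M\ge2h+1+\delta$, and Lemma~\ref{lem:global} applies.\epf

\begin{remark}[Noise]
Suppose \eqref{eq:sem} includes an additive error, uncorrelated with $\bx_t$, whose unknown correlation matrix is the same in all windows. With one extra window $m=0$, we have $\bR^y_m-\bR^y_0=\mix(\bR_m-\bR_0)\mix^\top$. The proof of part (b) does not use positive definiteness, so part (b) applies to these differences.
\end{remark}

\subsection{Identifiability of the topology}

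Let $\Sigma$ be the group of permutations of $\cV$ that map each pair in $\cF$ to itself. When $\cC$ is known, require in addition that they map $\cC$ onto itself. Recall that a \emph{feedback vertex set} is a set of nodes meeting every directed cycle.

\begin{theorem}\label{thm:top}
Let $M\ge2\lceil\mu\rceil+1+\delta$, and let the inputs be generic. The adjacency matrices that fit the data correspond bijectively to the $\sigma\in\Sigma$ all of whose nontrivial cycles are directed cycles of $\cG$. In particular:

(a) if $\Sigma$ is trivial, then every $\bA$ is identifiable;

(b) if $\cC$ is unknown and $\cF=\{\{i,i\}:i\in\cK\}$, then $\bA$ is identifiable if and only if $\cK$ is a feedback vertex set of $\cG$.
\end{theorem}

\pf By Theorem~\ref{thm:main}(b), each competing $\bQ$ is monomial with $\sigma\in\Sigma$, and no pattern smaller than $\cC$ fits. Conversely, the permutation matrix of any $\sigma\in\Sigma$ is feasible for $\sigma^{-1}(\cC)$, which has the size of $\cC$. Proposition~\ref{prop:sem} now yields the bijection, and hence (a). In (b), $\Sigma$ consists of the permutations fixing $\cK$ pointwise. It has a nonidentity element of the required kind exactly when some directed cycle avoids $\cK$.\epf

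\subsection{Identifiability with intermittently known variances}

Now let $\cF=\emptyset$, and suppose instead that the variance of input $i$ is known in the windows $\Omega_i\subseteq\{1,\dots,M\}$. Form the subgraph $\cG_\Omega$ of $\cG$ by keeping an edge $i\to j$ if and only if there is a $c>0$ such that
\begin{equation}\label{eq:keep}
[\bR_m]_{ii}=c\,[\bR_m]_{jj},\qquad\forall m\in\Omega_i.
\end{equation}

\begin{theorem}\label{thm:mask}
(a) Suppose the inputs are known to be uncorrelated; they need not be generic. Then $\bA$ is identifiable if and only if no two profiles $\br_{ii}$ are proportional and $\cG_\Omega$ is acyclic.

(b) Suppose $\cC$ is arbitrary and unknown, $M\ge2\lceil\mu\rceil+1$, and the inputs are generic. Then $\bA$ is identifiable if and only if $\{i:|\Omega_i|\ge2\}$ is a feedback vertex set of $\cG$.
\end{theorem}

\pf A monomial $\bQ$ reproduces the known variances exactly when $\lambda_i^2[\bR_m]_{\sigma(i)\sigma(i)}=[\bR_m]_{ii}$ for all $i$ and $m\in\Omega_i$. By Proposition~\ref{prop:sem}, a permutation thus yields a competing SEM exactly when its nontrivial cycles lie in $\cG_\Omega$. If all competing $\bQ$ are monomial, identifiability is therefore equivalent to acyclicity of $\cG_\Omega$.

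For (a), the rest is the standard argument; cf.~\cite{milunovich}. Put $\bar\bR:=\sum_m\bR_m$. For feasible $\bQ$, the matrix
\[
\bQ\bR_m\bar\bR^{-1}\bQ^{-1}=(\bQ\bR_m\bQ^\top)(\bQ\bar\bR\bQ^\top)^{-1}
\]
is diagonal. So each row of $\bQ$ is a common left eigenvector of the diagonal matrices $\bR_m\bar\bR^{-1}$. If no two profiles are proportional, such a vector has a single nonzero entry, and $\bQ$ is monomial. If $\br_{ii}$ and $\br_{jj}$ are proportional, let $\bU$ be a small rotation in the $(i,j)$ plane. Then $\bQ=\bar\bR^{1/2}\bU\bar\bR^{-1/2}$ satisfies $\bQ\bR_m\bQ^\top=\bR_m$ for all $m$, and gives a different adjacency matrix by Proposition~\ref{prop:sem}.

For (b), all competing $\bQ$ are monomial by Theorem~\ref{thm:main}(b). For generic inputs, \eqref{eq:keep} is solvable exactly when $|\Omega_i|\le1$.\epf

\begin{remark}
If all variances are known and no two profiles are proportional, then $\cG_\Omega$ has no edges, and Theorem~\ref{thm:mask}(a) gives~\cite[Thm.~2]{shen}. It also corrects~\cite[Thm.~3]{shen} as worded in the 2016 arXiv version, which asks only that $\br_{ii}$ and $\br_{jj}$ be linearly independent on $\Omega_i\cup\Omega_j$. Take $N=M=2$, $\Omega_1=\{1\}$, $\Omega_2=\{2\}$, and
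\[
a_{12}=a_{21}=\tfrac12,\quad\bB=\bR_1=\bI,\quad\bR_2=\Diag(4,1).
\]
That condition holds. Yet the same data arise from $a_{12}=a_{21}=2$, $\bB=\Diag(-2,-4)$, $\bR_1=\Diag(1,\frac14)$, and $\bR_2=\bI$.
\end{remark}

\section{Tightness and Examples}\label{sec:ex}

\subsection{Tightness of the bounds}

As a bound in terms of $\mu$, the upper end of \eqref{eq:bounds} is exact for $\delta=0$, and the lower end is exact to within two windows.

\begin{proposition}\label{prop:tight}
(a) Let $N\ge4$ be even and $\cF=\emptyset$, and let the uncorrelated pairs form a perfect matching. Then $\mu=N-1$ and $M^\star=2\mu+1$.

(b) Let $\cC$ contain all pairs, and let $\cF$ consist of the diagonal pairs. Then $\mu=N-1$ and $M^\star\le\mu+2$.
\end{proposition}

\pf See Appendix~\ref{app:tight}.

Part (a) also shows that $N/2$ uncorrelated pairs can make the factorization unique. No smaller number can when $\cF=\emptyset$, since an empty $\cH(i)$ gives $\mu=\infty$.

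\subsection{Known variances and unknown correlations}

The next result uses exactly the side information of~\cite[Thm.~2]{shen}.

\begin{corollary}
Suppose all input variances are known, and each input is correlated with at most $\Delta\ge1$ others. Neither the correlated pairs nor their correlations need be known. For generic inputs, $2\Delta+1$ windows identify every $\bA$.
\end{corollary}

\pf Given $i$, put $f(k)=i$ if $\{i,k\}\in\cC$, and $f(k)=k$ otherwise. This satisfies \eqref{eq:hall} with $h=\Delta$. Since $\delta=0$ and $\Sigma$ is trivial, Theorem~\ref{thm:top}(a) applies.\epf

\subsection{Blind identification with random patterns}

\begin{corollary}\label{cor:random}
Fix $p\in(0,1)$ and let $\cF=\emptyset$. Leave each off-diagonal pair out of $\cC$ independently with probability $p$. With probability tending to one as $N\to\infty$,
\[
2/p\le M^\star\le2\lfloor1/p\rfloor+3
\]
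and, if $\cC$ is known and the inputs are generic, $2\lfloor1/p\rfloor+3$ windows identify every $\bA$.
\end{corollary}

\pf Here $\cH$ is an Erd\H{o}s--R\'enyi graph. Put $h:=\lfloor1/p\rfloor+1\ge2$, and fix an integer $s$ with $p^s<1/2$. By Hoeffding's inequality and a union bound, with probability tending to one, every set of $l$ nodes with $1\le l\le s+1$ has $(p^l+o(1))N$ common neighbors in $\cH$, uniformly.

Fix $i$ and $\cS$. The nodes of $\cH(i)\setminus\Gamma_i(\cS)$ are common neighbors of $\cS\cup\{i\}$. If there are none, the ratio in \eqref{eq:mu} is at most $1/p+o(1)<h$. Otherwise $\cS$ lies in the neighborhood of one node, so $|\cS|\le(p+o(1))N$, and two cases remain. If $|\cS|\ge s$, then $|\Gamma_i(\cS)|\ge(p-p^{s+1}-o(1))N$, and the ratio is below $2$. If $|\cS|<s$, then $|\Gamma_i(\cS)|\ge(p-p^2-o(1))N$, and the ratio is $o(1)$. Hence $\mu\le h$ for large $N$.

The upper bound now follows from \eqref{eq:bounds}. So does $M^\star\ge2/p-o(1)$, which gives the lower bound because $M^\star$ is an integer. Finally, $\cH$ has no nontrivial automorphism with probability tending to one~\cite[Ch.~9]{bollobas}, so Theorem~\ref{thm:top}(a) applies.\epf

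By Theorem~\ref{thm:mask}(a), a network with a cycle is never blindly identifiable from uncorrelated inputs. In Corollary~\ref{cor:random} the correlations help, because their pattern labels the inputs.

\section{Conclusions}\label{sec:conc}

Second-order identification of directed networks was extended from uncorrelated inputs to arbitrary patterns of zero and known correlations. The load $\mu$ decides whether the factorization can be generically unique, and it bounds the number of windows from both sides. The remaining ambiguity in the topology was described exactly.

The results concern exact correlation matrices and, apart from Theorem~\ref{thm:mask}(a), generic inputs. Three questions are left open: a) the exact value of $M^\star$ for every pattern; b) efficient algorithms for computing \eqref{eq:tensor} with this few windows; and c) error bounds for finitely many samples.

\section*{Appendix}
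\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:global}}\label{app:global}

We work over $\mathbb{C}$. This is harmless: a real linear map keeps its rank over $\mathbb{C}$, and the real zeros of a nonzero complex polynomial are zeros of a nonzero real one. We use two standard facts~\cite{harris}. The Zariski closure of the image of a polynomial map on an open subset of affine space is irreducible, with dimension equal to the maximal rank of the derivative. The singular points of a variety form a proper closed subset.

\emph{Step 1: Generic tuples are witnesses.} The kernel of the linear map
\[
(\bX_1,\dots,\bX_M,\bu)\mapsto\big(J_R(\bX_m)-\be_m\otimes\bu\big)_{m=1}^M
\]
always contains $\cD^M\times\{\bzero\}$. It equals this space exactly when (w1) and (w2) hold. Being a witness is thus a maximal rank condition. It holds at one $R$, and hence at generic $R$.

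\emph{Step 2: Comparing patterns.} For a pattern $\cC'\supseteq\cF$, let $\cX_{\cC'}$ be the Zariski closure of the image of $\Phi_{\cC'}$. By \eqref{eq:diff} and \eqref{eq:J},
\[
\dim\cX_{\cC'}\le N^2+M|\cC'|-\dim\cD
\]
with equality for $\cC'=\cC$ by (w1). Suppose $|\cC'|\le|\cC|$ and $\cX_{\cC'}\supseteq\cX_\cC$. Irreducibility then gives
\begin{equation}\label{eq:same}
\cX_{\cC'}=\cX_\cC,\qquad|\cC'|=|\cC|.
\end{equation}

Let $\mathcal{B}$ be the union of the singular locus of $\cX_\cC$ and the finitely many sets $\cX_\cC\cap\cX_{\cC'}$ with $\cX_{\cC'}\not\supseteq\cX_\cC$. It is a proper closed subset of $\cX_\cC$. Every $\cX_{\cC'}$ is invariant under simultaneous congruence of the $M$ matrix components, and so is $\mathcal{B}$. If $\mathcal{B}$ contained $\Phi_\cC(\bI,R)$ for all $R$, it would therefore contain the whole image of $\Phi_\cC$, which is impossible. So a generic $R$ is a witness with $y:=\Phi_\cC(\bI,R)\notin\mathcal{B}$. Fix such an $R$.

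\emph{Step 3: Feasible matrices act on the whole space.} Let $\bQ$ be feasible for $\cC'$, with $|\cC'|\le|\cC|$, and put $\bR'_m:=\bQ\bR_m\bQ^\top$. Then $y=\Phi_{\cC'}(\bQ^{-1},R')\in\cX_{\cC'}$. Since $y\notin\mathcal{B}$, \eqref{eq:same} holds.

The point $y$ is smooth, and the derivative of $\Phi_\cC$ at $(\bI,R)$ has rank $\dim\cX_\cC$. Its range is thus the full tangent space of $\cX_\cC$ at $y$. By \eqref{eq:same}, this space contains the range of the derivative of $\Phi_{\cC'}$ at $(\bQ^{-1},R')$.

Take $\bT\in\cL_{\cC'}$, and write $\theta(\bT):=\bQ^{-1}\bT\bQ^{-\top}$. Varying only $\bR'_m$, in the direction $\bT$, gives the tangent vector that equals $(\theta(\bT),[\bT]_\cF)$ in window $m$ and zero elsewhere. It must have the form \eqref{eq:diff} with $\bZ=\bI$, for some $\bX$ and some $\bT_1,\dots,\bT_M\in\cL_\cC$. Comparing the entries in $\cH$ yields $J_R(\bX)=\be_m\otimes\bu$, where
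\[
u_{ij}=\begin{cases}[\theta(\bT)]_{ij}-[\bT]_{ij},&\{i,j\}\in\cF\\
[\theta(\bT)]_{ij},&\{i,j\}\notin\cC.\end{cases}
\]
The vector $\bu$ does not depend on $m$, so (w2) gives $\bu=\bzero$. Hence $\theta$ maps $\cL_{\cC'}$ into $\cL_\cC$ and preserves the entries in $\cF$. It is injective, and onto by \eqref{eq:same}.

\emph{Step 4: $\bQ$ is monomial.} Let $\bD:=\Diag(1,\dots,N)$ and $\bX:=\bQ^{-1}\bD\bQ-\bD$. Then
\begin{align*}
\bX\bR_m+\bR_m\bX^\top={}&\theta(\bD\bR'_m+\bR'_m\bD)\\
&-(\bD\bR_m+\bR_m\bD).
\end{align*}
By Step~3, the right side lies in $\cL_\cC$, and its entry at $\{i,j\}\in\cF$ is $(i+j)[\bR'_m-\bR_m]_{ij}=0$. So $J_R(\bX)=\bzero$, and (w1) shows that $\bQ^{-1}\bD\bQ$ is diagonal. The columns of $\bQ$ are then eigenvectors of $\bD$, whose eigenvalues are distinct. Hence $\bQ$ is monomial.

Finally, $[\theta^{-1}(\bT)]_{ij}=\lambda_i\lambda_j[\bT]_{\sigma(i)\sigma(j)}$. Since $\theta^{-1}$ maps $\cL_\cC$ onto $\cL_{\cC'}$, we have $\sigma(\cC')=\cC$. For $\{i,j\}\in\cF$, take a nonzero $\bT$ supported on this pair alone. Preservation of that entry forces $\{\sigma(i),\sigma(j)\}=\{i,j\}$.\epf

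\subsection{Proof of Lemma~\ref{lem:witness}}\label{app:witness}

\emph{Step 1: Choice of $\bP$.} For each node $i$, consider the linear system
\begin{equation}\label{eq:row}
\sum_{k\ne i}x_{ik}\,p_{kj}\,(k-i)^l=0,\quad j\in\cH(i),\ \ 1\le l\le h
\end{equation}
in the unknowns $x_{ik}$, $k\neq i$, where $p_{kj}:=[\bP]_{kj}$. We show that it has only the zero solution for generic $\bP\in\cL_\cC$.

Take $f$ as in \eqref{eq:hall}. If $f$ has a cycle of length at least two, redefine $f(k):=k$ for the nodes on that cycle. These nodes belong to $\cH(i)$, diagonal pairs belong to $\cC$, and no preimage changes in size. So \eqref{eq:hall} is preserved. We may thus assume that iterating $f$ from any node leads to a fixed point or to $i$.

Let $n_j:=|f^{-1}(j)|\le h$, and keep the $N-1$ equations $(j,l)$ with $l\le n_j$. Laplace expansion along the blocks of rows indexed by $j$ gives the determinant
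\begin{equation}\label{eq:det}
\sum_g\pm\prod_{k\ne i}p_{k,g(k)}\prod_{j}\det\big[(k-i)^l\big]_{l\le n_j,\ k\in g^{-1}(j)}
\end{equation}
where $g:\cV\setminus\{i\}\to\cH(i)$ ranges over the maps with $|g^{-1}(j)|=n_j$ for all $j$. Each small determinant is of Vandermonde type in distinct nonzero numbers $k-i$, and so is nonzero.

Because $\bP$ is symmetric, different maps could contribute the same product of entries of $\bP$. This does not happen for $f$. Suppose that the pairs $\{k,g(k)\}$ form the same multiset as the pairs $\{k,f(k)\}$. A pair $\{k,k\}$ or $\{k,i\}$ can be contributed only by $k$, so $g(k)=f(k)$ whenever $f(k)\in\{k,i\}$. Next let $f(k)=j\notin\{k,i\}$, and suppose $g(j)=f(j)$. Since $f(j)\ne k$, the pair $\{k,j\}$ is not contributed by $j$, and hence $g(k)=j$. Induction on the number of steps to a fixed point or to $i$ gives $g=f$.

Thus \eqref{eq:det} is a nonzero polynomial on $\cL_\cC$. Choose $\bP$ so that these $N$ polynomials, one per node, are nonzero, and so that $p_{ij}\ne0$ for all $\{i,j\}\in\cC$.

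\emph{Step 2: Separating the rows.} Put $\bR(z):=(\bD-z\bI)^h\bP(\bD-z\bI)^h\in\cL_\cC$. For a matrix $\bX$, entry $(i,j)$ of $\bX\bR(z)+\bR(z)\bX^\top$ is the polynomial
\begin{equation}\label{eq:q}
q_{ij}(z)=(j-z)^h\gamma_{ij}(z)+(i-z)^h\gamma_{ji}(z)
\end{equation}
of degree at most $2h$, where
\[
\gamma_{ij}(z):=\sum_kx_{ik}\,p_{kj}\,(k-z)^h.
\]
We claim the following for each node $i$.

\noindent$(\ast)$ \emph{Suppose that $(i-z)^h$ divides $q_{ij}$ for all $j\in\cH(i)\setminus\{i\}$, and that $q_{ii}=0$ if $i\in\cH(i)$. Then $x_{ik}=0$ for all $k\ne i$.}

For $j\ne i$, the polynomials $(i-z)^h$ and $(j-z)^h$ are coprime. So \eqref{eq:q} shows that $(i-z)^h$ divides $\gamma_{ij}$ for $j\in\cH(i)\setminus\{i\}$. If $i\in\cH(i)$, then $\gamma_{ii}=0$, and the same holds for $j=i$. Now expand
\[
(k-z)^h=\sum_{l=0}^h\binom hl(k-i)^l(i-z)^{h-l}.
\]
Divisibility means that the coefficients of $(i-z)^{h-l}$ in $\gamma_{ij}$ vanish for $1\le l\le h$. These are the equations \eqref{eq:row}, so Step~1 proves $(\ast)$.

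\emph{Step 3: Property (w1).} Let $J_R(\bX)=\bzero$. For $\{i,j\}\in\cH$, the polynomial $q_{ij}$ has $2h+1$ roots, and so it is zero. By $(\ast)$, $\bX$ is diagonal. Whenever rows $i$ and $j$ of $\bX$ vanish off the diagonal,
\begin{equation}\label{eq:qdiag}
q_{ij}(z)=(x_{ii}+x_{jj})\,p_{ij}\,(i-z)^h(j-z)^h.
\end{equation}
Since $p_{ij}\neq0$ on $\cF$, it follows that $\bX\in\cD$.

\emph{Step 4: Property (w2) for $\delta=0$.} Let $\bu$ be as in (w2), and let $\pi$ be any polynomial of degree at most $2h$. By linearity, some $\bX$ satisfies $J_R(\bX)=(\pi(z_m)\bu)_m$. For this $\bX$, interpolation gives
\[
q_{ij}=u_{ij}\,\pi,\qquad\forall\{i,j\}\in\cH.
\]
First take $\pi=1$. By \eqref{eq:q}, $q_{ii}(i)=0$, so $u_{ii}=0$ for every diagonal pair in $\cH$. Next, for an off-diagonal pair $\{i,j\}\in\cH$, take $\pi=(i-z)^h(j-z)^h$. Then $(\ast)$ applies to both $i$ and $j$, so \eqref{eq:qdiag} holds. Since $\delta=0$, the pair lies outside $\cC$, and $p_{ij}=0$. Hence $q_{ij}=0$ and $u_{ij}=0$.\epf

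\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

In both parts, $\cH(i)$ is a single node, and $\Gamma_i(\cS)=\cH(i)$ for every nonempty $\cS$. So $\mu=N-1$.

\emph{Part (a).} Theorem~\ref{thm:main} gives $M^\star\le2N-1$. Removing windows preserves feasibility, so it suffices to show that $M=2N-2$ fails on an open set of positive definite tuples. Let the matching consist of the pairs $\{2l-1,2l\}$, and set
\begin{align*}
\bv&:=[1,1,1,1,0,\dots,0]^\top\\
\bw&:=[1,-1,2,-2,0,\dots,0]^\top.
\end{align*}
The space $\cL^0:=\{\bR\in\cL_\cC:\bv^\top\bR\bw=0\}$ contains $\bI$. Let $\Theta\subset\mathbb{R}^{2N}$ be a complement of the span of $(\bv,\bzero)$ and $(\bzero,\bw)$, so that $\dim\Theta=M$.

Suppose that for some $(\bv',\bw')\in\Theta$ the functional $\bR\mapsto\bv'^\top\bR\bw+\bv^\top\bR\bw'$ vanishes on $\cL^0$. It is then a combination of the functionals that define $\cL^0$ among symmetric matrices. Evaluating at $\bR=\bxi\bxi^\top$ gives
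\begin{multline*}
(\bv'^\top\bxi)(\bw^\top\bxi)+(\bv^\top\bxi)(\bw'^\top\bxi)\\
=c_0(\bv^\top\bxi)(\bw^\top\bxi)+\sum_{l=1}^{N/2}c_l\,\xi_{2l-1}\xi_{2l}.
\end{multline*}
Substitute for $\bxi$ the vectors $[1,1,-1,-1]^\top$ and $[2,-2,-1,1]^\top$, padded with zeros, and then $\be_{2l-1}+\be_{2l}$ for $l\ge3$. All are orthogonal to $\bv$ and $\bw$. We obtain $c_1+c_2=0$, $4c_1+c_2=0$, and $c_l=0$ for $l\ge3$, so the last sum is zero. Unique factorization of polynomials now shows that $\bv'$ is a multiple of $\bv$, and $\bw'$ of $\bw$. Hence $(\bv',\bw')=\bzero$.

These functionals on $\cL^0$ thus form an $M$-dimensional space. For generic $\bR_1,\dots,\bR_M\in\cL^0$, which can be taken positive definite, the map
\[
(\bv',\bw')\mapsto\big((\bv+\bv')^\top\bR_m(\bw+\bw')\big)_{m=1}^M
\]
on $\Theta$ vanishes at the origin and has an invertible derivative there. By the implicit function theorem, every nearby tuple in $\cL_\cC^M$ admits $(\tilde\bv,\tilde\bw)$ close to $(\bv,\bw)$ with $\tilde\bv^\top\bR_m\tilde\bw=0$ for all $m$. Replacing rows $3$ and $4$ of $\bI$ by $\tilde\bv^\top$ and $\tilde\bw^\top$ gives an invertible feasible matrix that is not monomial.

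\emph{Part (b).} Here $\cD=\{\bzero\}$, and $J_R(\bX)=\bzero$ says that row $i$ of $\bX$ is orthogonal to $\bR_m\be_i$ for all $i$ and $m$. For $N$ generic windows these vectors span $\mathbb{R}^N$ for each $i$, so (w1) holds. One more window gives (w2), as in the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:global} then yields $M^\star\le N+1$.\epf

\end{document}
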